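\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Tc}{\mathrm{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\inte}{int}

\title{Multiple Control Barrier Functions for Geometric Hybrid Systems:\\ A Converse Theorem and the Optimal Number of Barriers}
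\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jirwankar, Ochoa, Montenegro, and Sanfelice proved that a multiple control barrier function certifies forward pre-invariance of a closed set for a hybrid plant on a $C^1$-manifold. We relax their conditions and prove a converse. The converse assumes closed flow and jump sets, locally bounded velocities, and inputs that can be continued locally in the state with upper semicontinuous, compact-valued dynamics, convex-valued during flows. It needs neither Lipschitz continuity nor convexity in the input. We call a closed set practically controlled invariant if switching controllers with memory can keep jumps from the set inside it, and can keep solutions arbitrarily close to it on finite horizons and compact regions. This property holds if and only if the set has a certificate formed by the minimum of $n$ continuous barrier functions, each $C^1$ outside the set, where $n$ is the dimension of the manifold. The number $n$ cannot be lowered in general. One static feedback then meets every tolerance under sufficiently fast sampling. For compact sets, further regularity, convexity, and tangency assumptions give a Borel static feedback under which all maximal solutions from the set are complete and safe.
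\end{abstract}

\section{Introduction}

A control barrier function replaces a safety requirement on solutions by pointwise inequalities on the input. For such a method one would like to know whether every set that can be kept safe has a certificate, and how complicated the certificate must be. Without a converse theorem, an unsuccessful search for a barrier function says nothing about the plant.

Jirwankar, Ochoa, Montenegro, and Sanfelice~\cite{JOMS} recently developed multiple control barrier functions (mCBFs) for hybrid plants whose state lies on a $C^1$-manifold and whose inputs lie in the fibers of a topological space. From a closed-loop barrier certificate~\cite[Theorem~1]{JOMS} they deduce that an mCBF makes its sublevel set forward pre-invariant~\cite[Theorem~3]{JOMS}, and that a Borel safety filter exists~\cite[Theorem~7]{JOMS}. Their conditions are sufficient but, as we show, they fail for some sets that a very simple controller keeps exactly invariant. Moreover, the filtered closed loop can be pre-invariant only because its solutions cannot be continued.

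The usual route to a converse compares nearby solutions by means of Lipschitz continuity and uses the distance to the safe set as a barrier. That route is not available here. The flow maps are set-valued and only upper semicontinuous, and on a $C^1$-manifold Lipschitz continuity of a vector field is not even a chart-independent property. Our contributions are the following.

\begin{enumerate}
\item We introduce Dini mCBFs and show that they certify forward pre-invariance with no regularity assumption on the plant (Theorem~\ref{thm:suff}). They include the mCBFs of~\cite[Theorem~3]{JOMS} (Lemma~\ref{lem:compare}).

\item Under the closedness, boundedness, semicontinuity, and convex-valuedness conditions of Assumption~\ref{ass:plant}, we prove that a closed set has a Dini mCBF if and only if it is practically controlled invariant (Theorem~\ref{thm:main}). The certificate can always be taken to be the minimum of $n=\dim\M$ functions that are $C^1$ outside the set. The same theorem shows that one static feedback, sampled fast enough, replaces all the controllers with memory and tolerates small errors.

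\item We give, in each dimension $n$, a plant for which $n$ functions are needed. For $n\ge2$ it has no mCBF in the sense of~\cite{JOMS}, with any number of components (Proposition~\ref{prop:sharp}).

\item For compact sets with a Dini mCBF, and under the further regularity and convexity conditions of Assumption~\ref{ass:borel}, we characterize when a Borel static feedback gives forward invariance, and not only pre-invariance (Theorem~\ref{thm:borel}). For continuous control systems with a compact input set, convex velocity sets, and unique solutions, the certificate characterizes ordinary controlled invariance of compact sets (Corollary~\ref{cor:classical}).
\end{enumerate}

\emph{Relation with previous work.} The converse theorems for control barrier functions in~\cite{Ames,MestresCortes} concern locally Lipschitz systems in $\R^n$ and superlevel sets of $C^1$ functions. In~\cite{MestresCortes}, safety means that a locally Lipschitz safe feedback exists. The converse theorems in~\cite{MSconverse,MG} treat differential inclusions without inputs, using time-varying barriers or a robustness hypothesis. Topological obstructions to control barrier functions are studied in~\cite{deSa}. The Gronwall argument behind Theorem~\ref{thm:suff} is standard; compare~\cite{MS}.

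For Lipschitz dynamics without constraints or jumps, the link between invariance, the distance function, and sampled feedback is the classical method of extremal or proximal aiming~\cite{KS,CLSW}. Minima of smooth functions and related patchwork constructions appear as Lyapunov or barrier functions in~\cite{Rifford,AnconaBressan,GPT,THS}. To our knowledge, the converse without Lipschitz continuity is new, and the optimal bound $n$ is new even for smooth plants.

Several tools in the proofs are borrowed. We use Ishii's version of Perron's method~\cite{Ishii}, in the spirit of Bayraktar and S\^irbu~\cite{BS} and of S\^irbu~\cite{Sirbu}. The latter shows that sampled Markov strategies match strategies with memory in stochastic games with locally Lipschitz data, and our switching controllers resemble the elementary strategies used there. That work relies on a comparison principle for the Isaacs equation, which we do not have or use. The sampling estimate follows the pattern of~\cite{CLSS,Sontag}. The reduction to $n$ functions uses a connectivity lemma of B\'ar\'any, Shlosman, and Sz\H{u}cs~\cite{BSS}. Theorem~\ref{thm:borel} uses Krylov's selection method in the form given in~\cite{CK}; deriving a feedback from such a selection is an idea from stochastic control~\cite{Haussmann}.

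\section{Notation and Preliminaries}

\subsection{Manifolds and Nonsmooth Analysis}

Throughout, $\M$ is a Hausdorff, second-countable $C^1$-manifold of dimension $n\ge1$. By Whitney's theorems~\cite[Ch.~2]{Hirsch}, it is $C^1$-diffeomorphic to a $C^\infty$ submanifold of some $\R^\nu$ that is closed as a subset. We fix such an identification. The word ``smooth,'' the norm $|\cdot|$, the distance, and the closed unit ball $\Ball$ refer to it. Smooth functions are $C^1$ for the original structure. We write $\Tc_S(x)$ for the contingent cone to $S$ at $x$.

If $f$ is Lipschitz near $x\in\M$ and $v\in\Tc_x\M$, the upper Dini derivative is
\[
 D^+f(x,v)\coloneqq\limsup_{t\searrow0}\frac{f(\gamma(t))-f(x)}{t},
\]
where $\gamma$ is any curve in $\M$ with $\gamma(0)=x$ and $\dot\gamma(0)=v$. It does not depend on $\gamma$, and it is at most the Clarke derivative $f^\circ(x,v)$. In a maximum or minimum of several functions, an index is \emph{active} at $x$ if it attains the extremum at $x$.

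Hybrid arcs and solutions to hybrid inclusions are as in~\cite{GST,JOMS}. A set is \emph{forward pre-invariant} if no solution that starts in it leaves it. It is \emph{forward invariant} if, in addition, all maximal solutions from it are complete.

\subsection{Auxiliary Results}

We use the viability theorem and the convergence theorem for upper semicontinuous differential inclusions with nonempty compact convex values~\cite{AubinCellina}. For a solution $y$ to such an inclusion $\dot y\in\Phi(y)$, the quotients $(y(t)-y(0))/t$ have cluster points as $t\searrow0$, and these lie in $\Phi(y(0))$. We also use the following results.

\begin{enumerate}[label=(R\arabic*)]
\item\label{R:weak} \emph{Weak decrease}~\cite[Ch.~4, Theorem~6.1]{CLSW}. Let $\Phi:\R^m\rightrightarrows\R^m$ be bounded and upper semicontinuous, with nonempty compact convex values. Let $f:\R^m\to(-\infty,\infty]$ be lower semicontinuous and $O\subset\R^m$ be open. Suppose that $\min_{v\in\Phi(x)}\langle p,v\rangle\le0$ for each $x\in O$ and each proximal subgradient $p$ of $f$ at $x$. Then, from each $x\in O$ with $f(x)<\infty$, there is a solution $y$ to $\dot y\in\Phi(y)$ on $[0,\infty)$ with $f(y(t))\le f(x)$ whenever $y([0,t])\subset O$. (The reference treats $O=\R^m$. For general $O$, replace $\Phi(x)$ by $\co(\Phi(x)\cup\{0\})$ outside $O$.)

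\item\label{R:ext} \emph{Extension into deleted products.} Let $\Delta$ be the simplex of probability vectors in $\R^n$. For $1\le m\le n$, let $Y_m\subset\Delta^m$ consist of the $m$-tuples with pairwise disjoint supports. This nonempty compact polyhedron is $(n-m-1)$-connected; see~\cite[Lemma~1]{BSS} and~\cite[Theorem~3.4]{BZ}. Hence, by Kuratowski's extension theorem~\cite[Ch.~V]{Hu}, if $X$ is a compact metric space of dimension at most $n-m$, every continuous map from a closed subset of $X$ into $Y_m$ extends continuously to $X$.

\item\label{R:borel} \emph{Borel sections}~\cite{FM}. A continuous surjection between compact metric spaces has a Borel right inverse.

\item\label{R:semiflow} \emph{Semiflow selection}~\cite{CK}. Let $X$ be a compact metric space and $\mathcal Z$ a compact subset of $C([0,\infty),X)$, with the topology of locally uniform convergence. Suppose that $\mathcal Z$ contains a path from each point and is closed under forward time shifts and concatenation. Then there is a Borel map $x\mapsto z_x\in\mathcal Z$ with $z_x(0)=x$ and $z_x(t+s)=z_{z_x(t)}(s)$ for all $s,t\ge0$.
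\end{enumerate}

\section{Modeling Hybrid Plants and Their Controllers}

\subsection{Geometric Hybrid Plants}

As in~\cite{JOMS}, let $\U$ be a topological space and $\pi:\U\to\M$ a surjection. A point $\chi\in\U$ represents an input together with the state $x=\pi(\chi)$. The plant is
\[
 \Hy_P:\quad \dot x\in F_P(\chi)\quad(\chi\in C_P),\qquad x^+\in G_P(\chi)\quad(\chi\in D_P),
\]
where $C_P,D_P\subset\U$, $F_P(\chi)\subset\Tc_{\pi(\chi)}\M$, and $G_P(\chi)\subset\M$. Outputs play no role here. We write
\begin{gather*}
 C\coloneqq\pi(C_P),\qquad D\coloneqq\pi(D_P),\qquad C_P(x)\coloneqq C_P\cap\pi^{-1}(x),\qquad D_P(x)\coloneqq D_P\cap\pi^{-1}(x),\\
 \Fb(x)\coloneqq\bigcup_{\chi\in C_P(x)}F_P(\chi).
\end{gather*}
A section $\kappa:C\cup D\to\U$ of $\pi$ defines the closed loop $\Hy_\kappa$, with flow set $\kappa^{-1}(C_P)$, flow map $F_P\circ\kappa$, jump set $\kappa^{-1}(D_P)$, and jump map $G_P\circ\kappa$. From now on, $K\subset C\cup D$ is a nonempty closed subset of $\M$.

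On a general bundle an input cannot be held constant, so we hold a local section instead.

\begin{definition}[Flow law]
A \emph{flow law} is a section $\sigma:O_\sigma\cap C\to C_P$, with $O_\sigma\subset\M$ open, such that $F_\sigma\coloneqq F_P\circ\sigma$ is upper semicontinuous with nonempty compact convex values.
\end{definition}

\begin{assumption}\label{ass:plant}
A family $\Sigma$ of flow laws is given, and the following hold.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The sets $C$ and $D$ are closed, and $\Fb$ is bounded on compact subsets of $C$.
\item\label{A2} Each $\chi\in C_P$ equals $\sigma(\pi(\chi))$ for some $\sigma\in\Sigma$.
\item\label{A3} For each $\chi\in D_P$, the set $G_P(\chi)$ is nonempty and compact. Moreover, for each open $O\supset G_P(\chi)$, every $y\in D$ close enough to $\pi(\chi)$ has an input $\chi'\in D_P(y)$ with $G_P(\chi')\subset O$.
\end{enumerate}
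\end{assumption}

For instance, let $\U=\M\times\mathsf U$ with $\mathsf U$ compact, and let $C_P=C\times\mathsf U$ and $D_P=D\times\mathsf U$ with $C,D$ closed. If $F_P$ and $G_P$ are upper semicontinuous with nonempty compact values and $F_P$ is convex-valued, then Assumption~\ref{ass:plant} holds with $\Sigma$ the family of constant inputs. The same is true on fiber bundles with compact fiber, using local trivializations. The sets $\Fb(x)$ need not be convex.

\subsection{Switching Controllers and Practical Controlled Invariance}

A \emph{history} is a hybrid arc with compact domain that lies in $C$ on each flow interval of positive length. Its truncation at hybrid time $(t,j)$ is denoted by $\phi_{t,j}$.

\begin{definition}[Switching controller]
A \emph{switching controller} $(\mathbf c,\mathbf d)$ assigns
\begin{itemize}
\item to each history $\phi$ ending at $x\in C$, a law $\mathbf c(\phi)\in\Sigma$ with $x\in O_{\mathbf c(\phi)}$;
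\item to each history $\phi$ ending at $x\in D$, an input $\mathbf d(\phi)\in D_P(x)$.
\end{itemize}
On each flow interval of each history, $t\mapsto\mathbf c(\phi_{t,j})$ must be piecewise constant and right-continuous, with finitely many switches. A history $\phi$ is a \emph{solution} under the controller if $\dot\phi(t,j)\in F_{\mathbf c(\phi_{t,j})}(\phi(t,j))$ almost everywhere during flows, and if $\phi(t,j)\in D$ and $\phi(t,j+1)\in G_P(\mathbf d(\phi_{t,j}))$ at jumps.
\end{definition}

This class includes sampled, event-triggered, and hysteresis-based switching with unlimited memory. As in~\cite[Theorem~3]{JOMS}, the controller selects inputs but does not decide between flowing and jumping.

A \emph{task} is a triple $(L,W,T)$, with $L\subset\M$ compact, $W\supset K$ open, and $T>0$. A history \emph{fails} the task if its range lies in $L$ but not in $W$, and $t+j\le T$ on its domain.

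\begin{definition}[Practical controlled invariance]\label{def:pci}
The set $K$ is \emph{practically controlled invariant} if, for each task, there is a switching controller such that
\begin{enumerate}[label=(\alph*)]
\item\label{pci:a} $G_P(\mathbf d(\phi))\subset K$ whenever $\phi$ ends in $K\cap D$;
\item\label{pci:b} no solution from $K$ fails the task.
\end{enumerate}
\end{definition}

We will repeatedly use the sets
\begin{equation}\label{eq:LW}
 L_m\coloneqq\{x\in\M:|x|^2\le m\},\qquad W_m\coloneqq\{x\in\M:\dist(x,K)<1/m\},\qquad m\ge1.
\end{equation}

\begin{remark}
The tolerance $W$ is unavoidable. For $\dot x\in u+[-1,1]$ with $u\in\{-2,2\}$, the function $|x|$ is an mCBF for $K=\{0\}$ in the sense of~\cite{JOMS}, yet no switching controller keeps all solutions in $K$.

Item~\ref{pci:a} is used below only to obtain, at each $x\in K\cap D$, an input $\chi\in D_P(x)$ with $G_P(\chi)\subset K$. It can be dropped if each $D_P(x)$ is compact and $G_P$ is inner semicontinuous on it. Indeed, item~\ref{pci:b} for the tasks $(L_m,W_m,1)$ then gives, for large $m$, inputs $\chi_m\in D_P(x)$ with $G_P(\chi_m)\cap L_m\subset W_m$. Any cluster point $\chi$ of these satisfies $G_P(\chi)\subset K$.
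\end{remark}

\begin{example}[Locking one coordinate]\label{ex:lock}
Let $\M=\R^n$, $\U=C_P=\R^n\times\{1,\dots,n\}$, and $D_P=\varnothing$, with
\[
 F_P(x,q)\coloneqq\{v\in[-1,1]^n:v_q=0\},\qquad K\coloneqq\{x:\min_qx_q\le0\}.
\]
The input locks one coordinate, and disturbances move the others. Assumption~\ref{ass:plant} holds with the constant inputs. A controller that permanently locks an initially nonpositive coordinate keeps all solutions from $K$ in $K$. In particular, $K$ is practically controlled invariant.
\end{example}

\subsection{Sampled Static Feedback}

A \emph{static switching feedback} for $K$ consists of two maps. The first assigns to each $y\in C\setminus K$ a law $\sigma_y\in\Sigma$ with $y\in O_{\sigma_y}$. It takes finitely many values on each compact subset of $C\setminus K$, each on a Borel set. The second is a section $\kappa_D:D\to D_P$ with $G_P(\kappa_D(x))\subset K$ for all $x\in K\cap D$.

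\begin{definition}[$\delta$-implementation]\label{def:impl}
A history $\phi$ is a \emph{$\delta$-implementation} of such a feedback if the following hold.
\begin{enumerate}
\item Each flow interval of positive length is divided into finitely many intervals $[t_k,t_{k+1}]$ of length at most $\delta$. On it there are measurements $y_k\in C$ and an integrable disturbance $\xi$ with
\[
 \sum_k|y_k-\phi(t_k,j)|+\int|\xi|\,\dd t\le\delta,\qquad \dot\phi-\xi\in\Fb(\phi)\quad\text{almost everywhere}.
\]
\item If $y_k\notin K$ and $\phi([t_k,t_{k+1}],j)\subset O_{\sigma_{y_k}}$, then $\dot\phi-\xi\in F_{\sigma_{y_k}}(\phi)$ almost everywhere on $[t_k,t_{k+1}]$.
\item Each jump starts at some $x\in D$ and ends within distance $\delta$ of $G_P(\kappa_D(x))$.
\end{enumerate}
\end{definition}

The flow input is arbitrary after a measurement in $K$, so any nominal controller may act there. The jump input is computed from the true state.

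\section{Barrier Certificates for Set Invariance}

The jump condition in all our certificates is
\begin{equation}\label{eq:J}
 \text{for each }x\in K\cap D\text{ there is }\chi\in D_P(x)\text{ with }G_P(\chi)\subset K.\tag{J}
\end{equation}

\begin{definition}[Dini mCBF]\label{def:dini}
Let $B_1,\dots,B_N$ be real functions, defined at least on $\overline C\cup D$, whose restrictions to $\overline C$ are continuous. Let $b\coloneqq\max_iB_i$. They form a \emph{Dini mCBF} for $K$ if $K=\{x\in C\cup D:b(x)\le0\}$, condition~\eqref{eq:J} holds, and there are an open set $U\supset K$ and a continuous $\lambda:\M\to[0,\infty)$ with the following property. At each $x\in(U\setminus K)\cap C$, the active functions $B_i$ are defined and Lipschitz near $x$, and some $\chi\in C_P(x)$ satisfies
\begin{equation}\label{eq:dini}
 D^+B_i(x,v)\le\lambda(x)B_i(x)\qquad\text{for all active }i\text{ and all }v\in F_P(\chi)\cap\Tc_C(x).
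\end{equation}
\end{definition}

For $x\in(U\setminus K)\cap C$, let $\UU_C(x)$ be the set of $\chi\in C_P(x)$ that satisfy~\eqref{eq:dini}. For $x\in K\cap D$, let $\UU_D(x)$ be the set of inputs in~\eqref{eq:J}. At all other points put $\UU_C(x)\coloneqq C_P(x)$ and $\UU_D(x)\coloneqq D_P(x)$. The system $\Hy_\UU$ flows on $C$ according to $F_P(\UU_C(x))$ and jumps on $D$ according to $G_P(\UU_D(x))$. The results of this section do not use Assumption~\ref{ass:plant}.

\begin{theorem}[Forward pre-invariance]\label{thm:suff}
If $K$ has a Dini mCBF, then $K$ is forward pre-invariant for $\Hy_\UU$. It is also forward pre-invariant for $\Hy_\kappa$, for each section $\kappa$ with $\kappa(x)\in\UU_C(x)$ on $C\setminus K$ and $\kappa(x)\in\UU_D(x)$ on $K\cap D$.
\end{theorem}

\begin{proof}
A solution to $\Hy_\UU$ cannot leave $K$ by a jump. If it leaves by flowing, it contains a flow segment $z:[t_1,t_2]\to\overline C$ with $z(t_1)\in K$ and $z((t_1,t_2])\subset(U\setminus K)\cap C$. The function $b\circ z$ is continuous on $[t_1,t_2]$, and it is positive and locally absolutely continuous on $(t_1,t_2]$. Let $\Lambda$ bound $\lambda\circ z$. Since $\dot z\in\Tc_C(z)$ almost everywhere,~\eqref{eq:dini} gives $(b\circ z)'\le\Lambda\,b\circ z$ almost everywhere. Hence
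\[
 0<b(z(t_2))\le e^{\Lambda(t_2-s)}b(z(s))\qquad\forall s\in(t_1,t_2].
\]
Letting $s\searrow t_1$ contradicts $b(z(t_1))\le0$. The second claim follows because each solution to $\Hy_\kappa$ is a solution to $\Hy_\UU$.
\end{proof}

The flow and jump requirements on $\kappa$ apply on disjoint sets. No input has to satisfy both, in contrast with the single-section results of~\cite{JOMS}.

\begin{lemma}\label{lem:compare}
Under the hypotheses of~\cite[Theorem~3]{JOMS}, the mCBF there is a Dini mCBF with $\lambda=0$, and~\eqref{eq:dini} even holds with $B_i^\circ$ in place of $D^+B_i$. Every flow or jump input allowed there belongs to $\UU_C$ or $\UU_D$, respectively.
\end{lemma}

\begin{proof}
In that theorem, each $B_i$ is locally Lipschitz near $\overline C$, and there are open sets $U_i\supset\{x\in\partial K:B_i(x)=0\}$. Allowed inputs exist at all points of $C$ and of $D$. An allowed flow input $\chi$ at $x$ satisfies $B_i^\circ(x,v)\le0$ on $F_P(\chi)$ whenever $x\in U_i$ and $B_i(x)>0$. An allowed jump input at $x\in K\cap D$ leads into $\{g\in C\cup D:b(g)\le0\}=K$.

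Let $Z_i$ be the closure of $\{x\in C\setminus U_i:B_i(x)>0\}$, so that $Z_i\cap U_i=\varnothing$. A point of $Z_i\cap K$ would lie in $\partial K\cap\{B_i=0\}\subset U_i$, which is impossible. Thus $U\coloneqq\M\setminus\bigcup_iZ_i$ is an open neighborhood of $K$. If $i$ is active at $x\in(U\setminus K)\cap C$, then $B_i(x)>0$, and therefore $x\in U_i$.
\end{proof}

Thus Theorem~\ref{thm:suff} contains~\cite[Theorem~3]{JOMS}. With $\U=\M$, the same argument shows that it contains~\cite[Theorem~1]{JOMS} for barriers that are continuous on $\overline C$. Some such continuity is needed, since the indicator function of $\M\setminus K$ has zero derivative outside $K$ for any dynamics.

\begin{remark}
A converse theorem must allow $\lambda\ne0$ and barriers that are not Lipschitz at $K$. The set $K=\{0\}$ is forward invariant for the continuous equation $\dot x=-x\log|x|$ on $\R$. For a small fixed $x_*>0$, the flow from $x\in(0,x_*)$ reaches $x_*$ at time $\log(\log x/\log x_*)$. The estimate in the proof of Theorem~\ref{thm:suff} therefore gives $b(x)\ge c|\log x|^{-\Lambda}$, with $c>0$, for any Dini mCBF. Consequently $\Lambda>0$, and $b$ is not H\"older continuous at $0$.
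\end{remark}

\section{A Converse Theorem for Multiple Control Barrier Functions}

The certificates that we construct need only classical derivatives.

\begin{definition}[Switched mCBF]\label{def:switched}
Continuous functions $B_1,\dots,B_N:\M\to[0,\infty)$ form a \emph{switched mCBF of order $N$} for $K$ if each vanishes exactly on $K$ and is $C^1$ on $\M\setminus K$, condition~\eqref{eq:J} holds, and there is a continuous $\lambda:\M\to[0,\infty)$ with the following property. For each $x\in C\setminus K$ and each $i$ with $B_i(x)=\min_lB_l(x)$, some $\chi\in C_P(x)$ satisfies
\begin{equation}\label{eq:switched}
 \dd(B_i)_x(v)\le\lambda(x)B_i(x)\qquad\forall v\in F_P(\chi).
\end{equation}
\end{definition}

Here each active function may use its own input. The following is our main result.

\begin{theorem}[Characterization of practical controlled invariance]\label{thm:main}
Let Assumption~\ref{ass:plant} hold, let $n=\dim\M$, and let $K\subset C\cup D$ be nonempty and closed. The following are equivalent.
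\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{m:pci} $K$ is practically controlled invariant.
\item\label{m:dini} $K$ has a Dini mCBF.
\item\label{m:n} $K$ has a switched mCBF of order $n$.
\item\label{m:static} There is one static switching feedback for $K$ with the following property: for each task there is $\delta>0$ such that no $\delta$-implementation starting within distance $\delta$ of $K$ fails the task.
\end{enumerate}
\end{theorem}

Items~\ref{m:dini} and~\ref{m:n} do not involve $\Sigma$. Hence~\ref{m:pci} and~\ref{m:static} do not depend on which family satisfying~\ref{A2} is used. Assumption~\ref{ass:plant} is in force for the rest of this section.

\subsection{A Perron Construction}

Let $E\subset C$ be closed and $\lambda:\M\to(0,\infty)$ be continuous. A covector $p$ at $x\in\M$ is \emph{$(E,\lambda)$-admissible} if either $x\notin E$, or
\[
 \max_{v\in F_P(\chi)}p(v)<\lambda(x)\qquad\text{for some }\chi\in C_P(x).
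\]
By~\ref{A2}, the admissible covectors form an open subset of the cotangent bundle. This set contains all zero covectors and is stable under multiplication by numbers in $[0,1]$.

A function on an open subset of $\M$ is an \emph{$(E,\lambda)$-certificate} if, near each point $x$, it is the minimum of finitely many smooth functions with admissible differentials. By openness, it suffices to check admissibility at $x$, and only for the functions active at $x$. Certificates are continuous. They are closed under finite minima, and under $V\mapsto\theta\circ V$ for smooth $\theta$ with $0\le\theta'\le1$.

Fix a compact set $L$ and an open set $W\supset K$, and put $E\coloneqq C\cap L$. Let $\mathcal S(L,W)$ be the set of $(E,1)$-certificates $V:\M\to(-\infty,0]$ that vanish outside $W$. It contains the zero function. Define
\[
 V^*(x)\coloneqq\inf\{V(x):V\in\mathcal S(L,W)\}\in[-\infty,0].
\]
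This function is upper semicontinuous. The next lemma says that, where it is finite, no flow law can prevent it from growing at unit rate.

\begin{lemma}\label{lem:perron}
Let $x_0\in W$ and $V^*(x_0)>-\infty$. Then $x_0\in E$. For each $\sigma\in\Sigma$ with $x_0\in O_\sigma$, there are $\tau\in(0,\infty)$ and a solution $y:[0,\tau]\to E$ to $\dot y\in F_\sigma(y)$ from $x_0$ such that
\[
 y([0,\tau))\subset W\cap O_\sigma,\qquad y(\tau)\notin W\cap O_\sigma,\qquad V^*(y(t))\ge V^*(x_0)+t\quad\forall t\in[0,\tau].
\]
\end{lemma}

\begin{proof}
Every nonpositive smooth function with compact support in $W\setminus E$ belongs to $\mathcal S(L,W)$. Thus $V^*=-\infty$ on $W\setminus E$, which proves the first claim. Extend $V^*$ by $-\infty$ to $\R^\nu\setminus\M$. The extension is upper semicontinuous.

Let $x\in W\cap O_\sigma$ with $V^*(x)>-\infty$, and let $p$ be a proximal supergradient of $V^*$ at $x$. We claim that
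\begin{equation}\label{eq:sub}
 \max_{v\in F_\sigma(x)}\langle p,v\rangle\ge1.
\end{equation}
For large $\alpha$, the function $\psi(z)\coloneqq V^*(x)+\langle p,z-x\rangle+\alpha|z-x|^2$ satisfies $V^*(z)\le\psi(z)-|z-x|^2$ near $x$. Suppose that~\eqref{eq:sub} fails. Choose $r>0$ so small that $N\coloneqq\M\cap(x+r\Ball)$ lies in $W$, the preceding inequality holds on $N$, and $\psi|_\M$ has $(E,1)$-admissible differentials on $N$.

On the compact set $\{z\in\M:|z-x|=r\}$ we have $V^*<\psi-r^2/2$. The members of $\mathcal S(L,W)$ are continuous and closed under finite minima, so a single $V\in\mathcal S(L,W)$ satisfies $V<\psi-r^2/2$ on that set. Let $V'\coloneqq\min\{V,\psi-r^2/2\}$ on $N$ and $V'\coloneqq V$ elsewhere. Then $V'\in\mathcal S(L,W)$ and $V'(x)<V^*(x)$. This contradiction proves~\eqref{eq:sub}.

Let $c$ bound $\Fb$ on $E$. Define $\Phi_0\coloneqq F_\sigma$ on $E\cap O_\sigma$ and $\Phi_0\coloneqq c\Ball$ on $E\setminus O_\sigma$. For $z\in\R^\nu$, let $\Phi(z)$ be the convex hull of the union of the sets $\Phi_0(e)$ over the points $e\in E$ nearest to $z$. The map $\Phi$ is bounded and upper semicontinuous, has nonempty compact convex values, and equals $F_\sigma$ on $E\cap O_\sigma$.

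By~\eqref{eq:sub}, result~\ref{R:weak} applies to the function $f(z,s)\coloneqq s-V^*(z)$, the dynamics $\Phi\times\{1\}$, and the open set $\big((W\cap O_\sigma)\cup(\R^\nu\setminus\M)\big)\times\R$. Starting at $(x_0,0)$, it gives a solution $y$ with $V^*(y(t))\ge V^*(x_0)+t$ before the first exit time $\tau>0$ from that set. As $V^*\le0$, the time $\tau$ is finite. For $t<\tau$ the value $V^*(y(t))$ is finite, so $y(t)\in E\cap W\cap O_\sigma$. The assertions at $t=\tau$ follow because $E$ is closed and $V^*$ is upper semicontinuous.
\end{proof}

\begin{lemma}\label{lem:infinite}
If item~\ref{m:pci} or item~\ref{m:dini} of Theorem~\ref{thm:main} holds, then $V^*=-\infty$ on $K$ for every choice of $L$ and $W$.
\end{lemma}

\begin{proof}
Suppose that $x_0\in K$ and $V^*(x_0)>-\infty$. By Lemma~\ref{lem:perron}, $x_0\in E$.

Assume~\ref{m:pci}, and take a controller for the task $(L,W,T)$ with $T\coloneqq1-V^*(x_0)$. Starting with $t_0=0$, we construct solutions $z:[0,t_k]\to E$ from $x_0$ under this controller, without jumps, such that
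\begin{equation}\label{eq:growth}
 V^*(z(t))\ge V^*(x_0)+t.
\end{equation}
Any such solution has duration less than $T$, and so it stays in $W$. Given $z$ on $[0,t_k]$, let $\sigma\coloneqq\mathbf c(z)$ and append the arc provided by Lemma~\ref{lem:perron} at $z(t_k)$. This preserves~\eqref{eq:growth}.

If the controller did not switch on $(t_k,t_k+\tau]$, the extended arc would be a solution. Its endpoint would then lie in $W$, and also in $O_\sigma$ by the definition of a controller. This contradicts Lemma~\ref{lem:perron}. So there is a first switching time $t_{k+1}\in(t_k,t_k+\tau]$, and we truncate the arc there.

The times $t_k$ increase and are bounded, and all velocities are bounded by~\ref{A1}. Thus $z$ extends to a history on $[0,\sup_kt_k]$. The controller switches infinitely often along this history, which is a contradiction.

Now assume~\ref{m:dini}. Shrinking $W$ can only increase $V^*$, so we may suppose that $W\subset U$. Take $a>\max_E\lambda$ and $\varepsilon>0$, and consider on $E$ the upper semicontinuous function
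\[
 \Psi\coloneqq aV^*-\log\max\{b,\varepsilon\}.
\]
On the compact set $E\setminus W$ the function $b$ is positive, so $\Psi$ is bounded above there uniformly in $\varepsilon$. On the other hand, $\Psi(x_0)\to\infty$ as $\varepsilon\searrow0$. For small $\varepsilon$, therefore, $\Psi$ attains its maximum at some $x\in E\cap W$ with $V^*(x)>-\infty$.

By~\ref{A2}, choose $\sigma\in\Sigma$ with $\sigma(x)\in\UU_C(x)$, and let $y$ be the arc from $x$ in Lemma~\ref{lem:perron}. Along some sequence $s_k\searrow0$, the quotients $(y(s_k)-x)/s_k$ converge to a vector $v\in F_P(\sigma(x))\cap\Tc_C(x)$. We have
\[
 \log\max\{b(y(s_k)),\varepsilon\}\le\log\max\{b(x),\varepsilon\}+\lambda(x)s_k+o(s_k).
\]
This follows from continuity if $b(x)<\varepsilon$, and from~\eqref{eq:dini} otherwise. Hence
\[
 \Psi(y(s_k))\ge\Psi(x)+(a-\lambda(x))s_k-o(s_k)>\Psi(x)
\]
for large $k$, which contradicts maximality.
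\end{proof}

Two certificates may call for different inputs at one point, so they cannot be added. We combine them by a minimum.

\begin{lemma}\label{lem:glue}
Suppose that $V^*=-\infty$ on $K$ for every $L$ and $W$. Then there are a continuous $\lambda:\M\to[1,\infty)$ and a $(C,\lambda)$-certificate $V:\M\setminus K\to(-\infty,0]$ whose superlevel sets $\{V\ge c\}$ are all compact.
\end{lemma}

\begin{proof}
Recall~\eqref{eq:LW}. Since $K\cap L_m$ is compact, some member of $\mathcal S(L_m,W_m)$ is at most $-m-1$ on it. Compose this member with a smooth $\theta$ such that $0\le\theta'\le1$, $\theta(0)=0$, and $\theta=-m$ on $(-\infty,-m-1]$. This gives $P_m\in\mathcal S(L_m,W_m)$ with $-m\le P_m\le0$, and with $P_m=-m$ on $K\cap L_m$.

By~\ref{A1}, there is a continuous $\lambda\ge1$ such that $x\mapsto-|x|^2$ has $(C,\lambda)$-admissible differentials. For $x\notin K$, put
\[
 V(x)\coloneqq\min\{-|x|^2,P_1(x),P_2(x),\dots\}.
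\]
Near each such $x$, all but finitely many $P_m$ vanish and can be omitted. If $P_m$ is active at $x$, then $-m\le P_m(x)\le-|x|^2$, so $x\in L_m$. At such a point, each $(C\cap L_m,1)$-admissible covector is $(C,\lambda)$-admissible. Hence $V$ is a $(C,\lambda)$-certificate.

Let $x_0\in K$. For large $m$, the function $P_m$ is continuous and equals $-m$ at $x_0$. Thus $V(x)\to-\infty$ as $x\to x_0$. Together with $V(x)\le-|x|^2$, this shows that the superlevel sets of $V$ are closed in $\M$ and bounded.
\end{proof}

\subsection{Reduction to $n$ Functions}

The certificate in Lemma~\ref{lem:glue} may have infinitely many smooth pieces. We distribute them among $n$ functions near almost every level set, and then flatten the remaining levels.

\begin{lemma}\label{lem:n}
Let $\Omega\subset\M$ be open, and let $V:\Omega\to(-\infty,0]$ be a $(C,\lambda)$-certificate with compact superlevel sets. Then there are smooth functions $V_1,\dots,V_n:\Omega\to\R$, each with compact superlevel sets, such that $\dd(V_i)_x$ is $(C,\lambda)$-admissible whenever $V_i(x)=\min_lV_l(x)$.
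\end{lemma}

\begin{proof}
\emph{Step 1: general position.} Take a partition of unity subordinate to neighborhoods on which $V$ is a finite minimum, and list each of its members once for every function in the corresponding minimum. This gives a countable, locally finite family of open sets $N_a\subset\Omega$, smooth functions $\psi_a\ge V$ on $N_a$ with admissible differentials, and smooth $\beta_a:\Omega\to[0,1]$ with compact support in $N_a$. For each $x\in\Omega$ there is an index $a$ with $\beta_a(x)>0$ and $\psi_a(x)=V(x)$. By openness, there are $\varepsilon_a\in(0,1)$ such that $\psi_a-h\beta_a$ has admissible differentials for all $h\in[0,\varepsilon_a]$.

For a finite nonempty set $S$ of indices and $c\in\R$, consider the smooth map
\[
 g_{S,c}\coloneqq\Big(\frac{\psi_a-c}{\beta_a}\Big)_{a\in S}\qquad\text{on }\bigcap_{a\in S}\{\beta_a>0\}.
\]
The pairs $(c,h)$ for which $h$ is a critical value of $g_{S,c}$ form a $\sigma$-compact set. By the theorems of Sard and Fubini, this set is null. There are only countably many $S$. Applying Fubini's theorem to independent uniform variables $h_a\in(0,\varepsilon_a)$, we can fix their values so that almost every $c$ has the following property: for each $S$, the vector $(h_a)_{a\in S}$ is a regular value of $g_{S,c}$. Call such $c$ \emph{generic}. Put
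\[
 \varphi_a\coloneqq\psi_a-h_a\beta_a,\qquad \widetilde V(x)\coloneqq\min\{\varphi_a(x):x\in N_a\},\qquad A_a\coloneqq\{x\in N_a:\varphi_a(x)=\widetilde V(x)\}.
\]
Then $V-1\le\widetilde V<V$. Each function $\min\{\varphi_a,V\}$ equals $V$ off the support of $\beta_a$, so it extends continuously to $\Omega$. As $\widetilde V$ is the locally finite minimum of these extensions, it is continuous, and its superlevel sets are compact. Each $A_a$ is a compact subset of $\{\beta_a>0\}$.

\emph{Step 2: coloring a generic level.} Fix a generic $c$ and let
\[
 X_S\coloneqq\{\widetilde V=c\}\cap\bigcap_{a\in S}A_a,\qquad Z_m\coloneqq\bigcup_{|S|=m}X_S.
\]
Only finitely many of the compact sets $X_S$ are nonempty. Since $g_{S,c}=(h_a)_{a\in S}$ on $X_S$, this set has dimension at most $n-|S|$, and it is empty if $|S|>n$.

We construct continuous maps $q_a:X_{\{a\}}\to\Delta$ such that $q_a(x)$ and $q_{a'}(x)$ have disjoint supports whenever $a\ne a'$ and both are defined. Proceed by downward induction on $m$, starting from $Z_{n+1}=\varnothing$. Suppose that each $q_a$ has been defined on $X_{\{a\}}\cap Z_{m+1}$. For $|S|=m$, the tuple $(q_a)_{a\in S}$ maps $X_S\cap Z_{m+1}$ into $Y_m$. By~\ref{R:ext}, it extends to a continuous map $X_S\to Y_m$. Sets $X_S$ with distinct $S$ of size $m$ meet only inside $Z_{m+1}$, so these extensions agree and define $q_a$ continuously on $X_{\{a\}}\cap Z_m$. At a point of $X_S\setminus Z_{m+1}$ the active indices are exactly those in $S$, so the supports remain disjoint. The step $m=1$ completes the construction.

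For $i=1,\dots,n$, let $X_{a,i}$ be the set of $x\in X_{\{a\}}$ at which the $i$th coordinate of $q_a(x)$ is at least $1/n$. These compact sets cover $X_{\{a\}}$, and for fixed $i$ they are pairwise disjoint.

\emph{Step 3: $n$ functions near a generic level.} Choose smooth $\omega_{a,i}:\Omega\to[0,1]$ that equal $1$ near $X_{a,i}$ and have compact support in $N_a\cap\{\varphi_a<c+1\}$. We take the supports pairwise disjoint for fixed $i$, and $\omega_{a,i}=0$ if $X_{a,i}=\varnothing$. Define the smooth functions
\[
 R_{c,i}\coloneqq\sum_a\omega_{a,i}\varphi_a+\Big(1-\sum_a\omega_{a,i}\Big)(c+1).
\]
There is $r_c\in(0,1)$ such that each $x$ with $|\widetilde V(x)-c|\le r_c$ satisfies $x\in A_a$ and $\omega_{a,i}(x)=1$ for some $a,i$. Otherwise there would be a sequence of exceptional points along which $\widetilde V\to c$. By compactness and local finiteness, a subsequence would lie in a single $A_a$ and converge to a point of some $X_{a,i}$. This is impossible, since $\omega_{a,i}=1$ near that point.

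On the set $\{|\widetilde V-c|\le r_c\}$ we therefore have
\begin{equation}\label{eq:slab}
 \min_iR_{c,i}=\widetilde V,\qquad R_{c,i}\le\widetilde V+2,\qquad R_{c,i}(x)=\widetilde V(x)\ \Longrightarrow\ \dd(R_{c,i})_x\text{ is admissible}.
\end{equation}
For the last assertion, note that $c+1>\widetilde V(x)$, so equality forces $\omega_{a,i}(x)=1$ for some $a$. Then $x$ maximizes $\omega_{a,i}$, and hence $\dd(R_{c,i})_x=\dd(\varphi_a)_x$.

\emph{Step 4: joining the levels.} By Vitali's covering theorem, each interval $(-l-1,-l)$, $l=0,1,\dots$, contains finitely many disjoint intervals $[c-r,c+r]$, with $c$ generic and $0<r\le r_c$, whose total length exceeds $1/2$. List all these intervals as $I_k$, with centers $c_k$.

Choose a smooth $\theta:\R\to\R$ with $0\le\theta'\le1$ such that $\theta'=1$ on the middle half of each $I_k$, and $\theta'=0$ outside $\bigcup_kI_k'$ for some compact intervals $I_k'\subset\inte I_k$. Then $\theta(s)\to-\infty$ as $s\to-\infty$. Choose smooth $\zeta_k:\Omega\to[0,1]$ with support in $\{\widetilde V\in\inte I_k\}$ and equal to $1$ near the compact set $\{\widetilde V\in I_k'\}$. These supports are disjoint and locally finite. Set
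\[
 V_i\coloneqq\sum_k\zeta_k\,\theta(R_{c_k,i})+\Big(1-\sum_k\zeta_k\Big)\theta(\widetilde V).
\]
The function $\theta(\widetilde V)$ is locally constant outside the closed set $Q\coloneqq\{\widetilde V\in\bigcup_kI_k'\}$, and its coefficient vanishes near $Q$. Hence $V_i$ is smooth. By~\eqref{eq:slab}, $\min_iV_i=\theta(\widetilde V)$ and $V_i\le\theta(\widetilde V)+2$. In particular, the superlevel sets of $V_i$ are compact.

Finally, suppose that $V_i(x)=\theta(\widetilde V(x))$. If $x\notin Q$, then $x$ is a local minimizer of $V_i$, so $\dd(V_i)_x=0$. If $x\in Q$, then $V_i=\theta\circ R$ near $x$, where $R=R_{c_k,i}$ for some $k$. When $R(x)=\widetilde V(x)$, the covector $\dd(V_i)_x=\theta'(R(x))\,\dd R_x$ is admissible by~\eqref{eq:slab}. When $R(x)>\widetilde V(x)$, the function $\theta$ is constant on $[\widetilde V(x),R(x)]$, so again $\dd(V_i)_x=0$.
\end{proof}

\subsection{Proof of the Characterization}

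\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Each of~\ref{m:pci} and~\ref{m:dini} implies~\ref{m:n}.} Either hypothesis gives~\eqref{eq:J}. Apply Lemmas~\ref{lem:infinite}, \ref{lem:glue}, and~\ref{lem:n}, with $\Omega=\M\setminus K$. Set $B_i\coloneqq e^{V_i}$ on $\Omega$ and $B_i\coloneqq0$ on $K$. These functions are continuous because the superlevel sets of $V_i$ are compact subsets of $\Omega$. Admissibility of the active differentials gives~\eqref{eq:switched}.

\medskip
\emph{\ref{m:n} implies~\ref{m:dini}.} Let $b\coloneqq\min_iB_i$. Outside $K$ it is locally Lipschitz, and $D^+b(x,v)\le\dd(B_i)_x(v)$ for each active $i$. So $b$ is a Dini mCBF with one component.

\medskip
\emph{\ref{m:n} implies~\ref{m:static}.} Again let $b\coloneqq\min_iB_i$. For $x\in C\setminus K$ and each $i$ active at $x$, use~\ref{A2} to choose a law $\sigma^{x,i}\in\Sigma$ whose value at $x$ satisfies~\eqref{eq:switched}. Choose $r(x)>0$ so small that $C\cap(x+2r(x)\Ball)$ misses $K$ and lies in the domains of these laws, that no further index is active on it, and that on it
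\begin{equation}\label{eq:local}
 \dd(\log B_i)_z(v)\le\lambda(z)+1\qquad\forall v\in F_{\sigma^{x,i}}(z).
\end{equation}
Countably many of the open balls with centers $x_m$ and radii $r(x_m)$ cover $C\setminus K$. For $y\in C\setminus K$, let $m(y)$ be the first index of a ball containing $y$, and let $i(y)$ be the first index active at $y$. Put $\sigma_y\coloneqq\sigma^{x_{m(y)},i(y)}$. The functions $m$ and $i$ are Borel, and $m$ is bounded on compact subsets of $C\setminus K$.

For $\chi\in D_P$, let $e(\chi)\coloneqq\max_{g\in G_P(\chi)}\dist(g,K)$. For $x\in D$, choose $\kappa_D(x)\in D_P(x)$ with
\[
 e(\kappa_D(x))\le\inf_{\chi\in D_P(x)}e(\chi)+\dist(x,K).
\]
On $K\cap D$ this is possible by~\eqref{eq:J}, and there $e(\kappa_D(x))=0$. By~\ref{A3}, $e(\kappa_D(x))\to0$ as $x\in D$ tends to a point of $K\cap D$. We have now defined a static switching feedback, independently of any task.

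Fix a task $(L,W,T)$. Let $\Lambda\coloneqq1+\max_L\lambda$ and $\Gamma\coloneqq e^{\Lambda T+1}$, and let $c$ bound $\Fb$ on $C\cap L$. We consider only $\delta$-implementations with range in $L$ and $t+j\le T$. We claim that, for each $\eta>0$ and all small $\delta$,
\begin{equation}\label{eq:claim}
 \text{on a flow interval that starts in }\{b\le\eta\},\text{ the state stays in }\{b\le\Gamma\eta\}.
\end{equation}
Let $L'\coloneqq\{y\in C:\dist(y,L)\le1\}$ and $Y\coloneqq\{y\in L':b(y)\ge\eta/2\}$. Since $m$ is bounded on $Y$, there are $r>0$ and a compact $Y'\subset C\setminus K$ with the following property. For each $y\in Y$, the set $C\cap(y+r\Ball)$ lies in $Y'\cap O_{\sigma_y}$, and~\eqref{eq:local} holds on it for the index $i(y)$ and the law $\sigma_y$. Let $\ell$ bound the Lipschitz constants and the differentials of all $\log B_i$ on $Y'$. Take $\delta\le1$ so small that $(c+1)\delta\le r$, that $2\ell\delta\le1$, and that $b$ varies by less than $\eta/2$ between points of $L'$ at distance at most $(c+1)\delta$.

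Write $z$ for the state on the flow interval. On $[t_k,t_{k+1}]$ we have $|z(t)-y_k|\le(c+1)\delta$. If $y_k\notin Y$, then $b(z(t))<\eta$ on this interval. If $y_k\in Y$, then item~2 of Definition~\ref{def:impl} applies. With $i=i(y_k)$, and using $B_i(y_k)=b(y_k)$, we get
\begin{align*}
 \log b(z(t))\le\log B_i(z(t))&\le\log B_i(z(t_k))+\Lambda(t-t_k)+\ell\int_{t_k}^t|\xi|\\
 &\le\log b(z(t_k))+2\ell|y_k-z(t_k)|+\Lambda(t-t_k)+\ell\int_{t_k}^t|\xi|.
\end{align*}
In both cases, the increase of $\log\max\{b(z),\eta\}$ from $t_k$ to $t$ is at most the sum of the last three terms. Summing over $k$ bounds the total increase by $\Lambda T+2\ell\delta\le\Lambda T+1$. This proves~\eqref{eq:claim}.

Next, for each $\eta'>0$ there is $\eta''>0$ such that, for all small $\delta$, jumps within $L$ from $\{b\le\eta''\}$ end in $\{b\le\eta'\}$. Indeed, consider any sequence of such jumps with $\eta''\to0$ and $\delta\to0$. Along a subsequence the initial points converge to a point of $K\cap D$. The endpoints then approach $K$ within $L$, so $b$ tends to zero along them.

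Let $J\coloneqq\lfloor T\rfloor$, and choose $\eta_J>0$ with $L\cap\{b\le\Gamma\eta_J\}\subset W$. Working backward, choose $\eta_j\in(0,\eta_{j+1}]$ such that, for small $\delta$, jumps from $\{b\le\Gamma\eta_j\}$ end in $\{b\le\eta_{j+1}\}$. Take $\delta$ small enough for these finitely many jump estimates, for~\eqref{eq:claim} at each level $\eta_j$, and for $b\le\eta_0$ to hold at all points of $L$ within distance $\delta$ of $K$. Induction on $j$ gives $b(\phi(t,j))\le\Gamma\eta_j$. Hence $\phi$ stays in $W$.

\medskip
\emph{\ref{m:static} implies~\ref{m:pci}.} By~\ref{A2}, the set $C$ has a countable, locally finite cover by compact sets $Q_m\subset O_{\tau_m}$, with $\tau_m\in\Sigma$. Define a default rule as follows: select the first $m$ such that $Q_m$ contains the state, use $\tau_m$ until the state leaves $O_{\tau_m}$, and repeat. By local finiteness and uniform continuity, this rule switches finitely often along any history.

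Given a task, take $\delta$ from~\ref{m:static}. Sample the state at the start of each flow interval and every $\delta$ time units thereafter. After a sample $y\notin K$, use $\sigma_y$. If the state leaves $O_{\sigma_y}$ before the next sample, use the default rule for the rest of the period. After a sample in $K$, use the default rule for the whole period. At jumps, use $\kappa_D$. This is a switching controller that satisfies Definition~\ref{def:pci}\ref{pci:a}. Its solutions are $\delta$-implementations with no errors, so it also satisfies Definition~\ref{def:pci}\ref{pci:b}.
\end{proof}

\subsection{Optimality of the Number of Barriers}

\begin{proposition}[Locking one coordinate, revisited]\label{prop:sharp}
The practically controlled invariant set $K$ of Example~\ref{ex:lock} has no switched mCBF of order $N<n$. If $n\ge2$, it has no Dini mCBF that satisfies~\eqref{eq:dini} with $B_i^\circ$ in place of $D^+B_i$. In particular, it then has no mCBF in the sense of~\cite{JOMS}.
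\end{proposition}

\begin{proof}
Let $b\coloneqq\min_iB_i$ for a certificate of the first kind, and $b\coloneqq\max_iB_i$ for one of the second kind. In both cases $b$ is continuous, positive on the open positive orthant, and zero on its boundary. Choose $s>0$ so small that $\lambda<1/s$ on the simplex $\{x\ge0:\sum_qx_q\le s\}$ and, in the second case, this simplex lies in $U$.

The function $b(x)(s-\sum_qx_q)$ attains its maximum $m>0$ over the simplex at an interior point $x$. Thus $b(y)\le m/(s-\sum_qy_q)$ near $x$, with equality at $x$. Put $\mu\coloneqq b(x)/(s-\sum_qx_q)$, so that $\mu>\lambda(x)b(x)$. Evaluating the bound at $y=x+tv$ and at $y=x-tv$ gives
\begin{equation}\label{eq:touch}
 D^+b(x,v)\le\mu\sum_qv_q\le b^\circ(x,v)\qquad\forall v\in\R^n.
\end{equation}

In the first case, each active index $i$ has an input $q_i$ that satisfies~\eqref{eq:switched}. As $N<n$, some $l$ differs from all the $q_i$. The coordinate vector $e_l$ then lies in each $F_P(x,q_i)$, and so
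\[
 D^+b(x,-e_l)=\min_{i\text{ active}}\dd(B_i)_x(-e_l)\ge-\lambda(x)b(x)>-\mu.
\]
This contradicts~\eqref{eq:touch}.

In the second case, one input $q$ serves all active indices. For $l\ne q$ we obtain
\[
 b^\circ(x,e_l)\le\max_{i\text{ active}}B_i^\circ(x,e_l)\le\lambda(x)b(x)<\mu,
\]
which again contradicts~\eqref{eq:touch}. The last statement follows from Lemma~\ref{lem:compare}.
\end{proof}

The failure of the Clarke derivative is not caused by disturbances. For $\dot x=(u,1-u)$ with $u\in[0,1]$, constant inputs keep the same set $K\subset\R^2$ invariant, while~\eqref{eq:touch} gives $b^\circ(x,(u,1-u))\ge\mu$ for every $u$.

\section{Safe Static Control Laws with Complete Solutions}

We return to the unsampled closed loop $\Hy_\kappa$. Measurability of $\kappa$ does not ensure that its solutions can be continued.

\begin{example}
Let $\dot x=u\in[-1,1]$ on $\R$, without jumps, and let $K=[-1,1]$ and $B(x)=x^2-1$. In the safety filter of~\cite[Theorem~7]{JOMS}, take the performance function $\gamma_C(x)=\max\{-2x,0\}$, the nominal input $-1$, and the cost $(u+1)^2$. The constraint is $2xu\le-\gamma_C(x)$. The filtered input is $1$ for $x<0$ and $-1$ for $x\ge0$. Each maximal solution ends when it reaches $0$.
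\end{example}

Under the next assumption, a different choice of the input on $K$ avoids this defect.

\begin{assumption}\label{ass:borel}
The space $\U$ is metrizable, $\pi$ is continuous, and the laws in $\Sigma$ are Borel. For each compact $L\subset\M$, the sets $C_P\cap\pi^{-1}(L)$ and $D_P\cap\pi^{-1}(L)$ are compact. The map $F_P$ is outer semicontinuous relative to $C_P$, and $G_P$ is inner semicontinuous relative to $D_P$. The set $\Fb(x)$ is convex for each $x\in K\cap C$.
\end{assumption}

\begin{theorem}[Forward invariance under a Borel feedback]\label{thm:borel}
Let Assumptions~\ref{ass:plant} and~\ref{ass:borel} hold, and let $K$ be compact and have a Dini mCBF. There is a Borel section $\kappa:C\cup D\to C_P\cup D_P$ such that $K$ is forward invariant for $\Hy_\kappa$ if and only if
\begin{equation}\label{eq:tangent}
 \Fb(x)\cap\Tc_K(x)\ne\varnothing\qquad\forall x\in K\setminus D.
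\end{equation}
The condition in~\eqref{eq:tangent} holds at $x\in K\setminus D$ whenever $F_P(\chi)\cap\Tc_C(\pi(\chi))\ne\varnothing$ for all $\chi\in C_P$ with $\pi(\chi)$ near $x$. In particular, it holds if $x\in\inte C$.
\end{theorem}

\begin{proof}
The two assumptions make $\Fb$ upper semicontinuous on $C$, with compact values. If $\kappa$ exists, a complete solution from $x\in K\setminus D$ must first flow in $K$. A cluster point of its difference quotients lies in $\Fb(x)\cap\Tc_K(x)$. This proves necessity.

Assume~\eqref{eq:tangent}. Let $c$ bound $\Fb$ on $K\cap C$. Put $\Phi\coloneqq\Fb$ on $K\setminus D$ and $\Phi\coloneqq c\Ball$ on $K\cap D$. This map is upper semicontinuous, and its values are compact, convex, and meet the contingent cones to $K$. By the viability and convergence theorems, the solutions $z:[0,\infty)\to K$ to $\dot z\in\Phi(z)$ satisfy the hypotheses of~\ref{R:semiflow}. Let $x\mapsto z_x$ be the resulting selection. Let $K'$ be the Borel set of points $x\in K\setminus D$ at which
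\[
 f(x)\coloneqq\lim_{m\to\infty}m\,(z_x(1/m)-x)
\]
exists and belongs to $\Fb(x)$. We define $\kappa$ in four parts.
\begin{itemize}
\item Apply~\ref{R:borel} to the map $(\chi,v)\mapsto(\pi(\chi),v)$ on the compact set $\{(\chi,v):\chi\in C_P\cap\pi^{-1}(K),\ v\in F_P(\chi)\}$. This gives a Borel section $\kappa:K'\to C_P$ with $f(x)\in F_P(\kappa(x))$.
\item The set $\{\chi\in D_P\cap\pi^{-1}(K):G_P(\chi)\subset K\}$ is compact by inner semicontinuity, and it projects onto $K\cap D$ by~\eqref{eq:J}. On $K\cap D$, let $\kappa$ be a Borel section of this set.
\item On $C\setminus K$, put $\kappa(x)\coloneqq\sigma_x(x)$, with $\sigma_x$ from the proof of Theorem~\ref{thm:main}.
\item On $K\setminus(D\cup K')$ take any Borel section into $C_P$, and on $D\setminus(C\cup K)$ take any Borel section into $D_P$. These exist by~\ref{R:borel}, applied over the sets $L_m$.
\end{itemize}
By~\eqref{eq:local}, Theorem~\ref{thm:suff} applies to $\kappa$, with the minimum of the switched mCBF as barrier and with the rate $\lambda+1$. Hence $K$ is forward pre-invariant for $\Hy_\kappa$.

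A jump is possible from each $x\in K\cap D$. If $x\in K\setminus D$, then $z_x$ stays in $K\setminus D$ for a positive time. At almost all such times, the semiflow property gives $z_x(t)\in K'$ and
\[
 \dot z_x(t)=f(z_x(t))\in F_P(\kappa(z_x(t))).
\]
So a nontrivial flow is possible from $x$. Velocities on $K$ are bounded, so a solution from $K$ with bounded domain has, or extends to have, a terminal point in $K$. It can be continued from that point. Thus all maximal solutions from $K$ are complete.

For the last assertion, choose $r>0$ such that the stated condition holds over $L\coloneqq\M\cap(x+r\Ball)$. Let $c$ bound $\Fb$ on $C\cap L$, and put $T\coloneqq r/(c+1)$. Flows from $x$ of duration at most $T$ stay in the interior of the ball. By the local viability theorem, any such flow can be continued in $C$ under any law whose domain contains its endpoint, until it leaves that domain or reaches time $T$. Cutting at switching times as in the proof of Lemma~\ref{lem:infinite}, we find that every switching controller has a solution from $x$ on $[0,T]$ without jumps.

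By Theorem~\ref{thm:main}, there are controllers as in Definition~\ref{def:pci} for the tasks $(L,W_m,T)$. A subsequence of the corresponding solutions converges uniformly to a solution to $\dot z\in\Fb(z)$ that stays in $K\cap C$. Its difference quotients at $0$ give a vector in $\Fb(x)\cap\Tc_K(x)$.
\end{proof}

The feedback in Theorem~\ref{thm:borel} need not minimize a prescribed pointwise cost. When $F_P$ is set-valued, completeness refers to solutions of the closed-loop inclusion, as in~\cite{JOMS}. Existence for each prescribed disturbance signal is not asserted.

\begin{corollary}[Ordinary controlled invariance]\label{cor:classical}
Consider $\dot x=f(x,u)$ on $\R^n$, where $u$ ranges over a compact metric space $\mathsf U$, the map $f$ is continuous, and each set $f(x,\mathsf U)$ is convex. Suppose that solutions are unique for each initial state and measurable input. For a nonempty compact set $K$, the following are equivalent.
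\begin{enumerate}[label=\textup{(\alph*)}]
\item From each point of $K$, some measurable input keeps the state in $K$ for all $t\ge0$.
\item $K$ has a switched mCBF of order $n$.
\item Some Borel static feedback renders $K$ forward invariant.
\end{enumerate}
\end{corollary}

\begin{proof}
Both assumptions hold with $C=\R^n$, $D=\varnothing$, and the constant inputs as flow laws. Assume (a), and fix a task $(L,W,T)$ and a point $x\in K$. Approximate the safe input from $x$ almost everywhere on $[0,T]$ by right-continuous step functions. Suppose that each of them had a solution from $x$ failing the task. Stopping these solutions outside $W$ and passing to a uniform limit would give a solution for the safe input that leaves $W$. This contradicts uniqueness. Choosing a successful step function according to the initial state defines a switching controller, so Theorem~\ref{thm:main} gives (b). Theorems~\ref{thm:main} and~\ref{thm:borel} show that (b) implies (c). Evaluating the feedback along a complete solution shows that (c) implies (a).
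\end{proof}

\section{Conclusions and Future Work}

Under Assumption~\ref{ass:plant}, Dini mCBFs certify exactly the practically controlled invariant closed sets. Each such set has a certificate made of $\dim\M$ functions that are $C^1$ outside it, and this number is optimal over the class of plants considered.

Our lower bound uses a set-valued flow map, and we do not know the optimal number of barriers for single-valued plants in higher dimensions. Plants whose velocities are not locally bounded are also not covered, nor are controllers that decide between flowing and jumping.

\begin{thebibliography}{99}\small

\bibitem{JOMS} P.~P. Jirwankar, D.~E. Ochoa, C.~A. Montenegro G., and R.~Sanfelice. Multiple control barrier functions for geometric hybrid systems: modeling and safe control synthesis. arXiv:2611.13286, 2026.

\bibitem{Ames} A.~D. Ames, S.~Coogan, M.~Egerstedt, G.~Notomista, K.~Sreenath, and P.~Tabuada. Control barrier functions: theory and applications. In \emph{Proc. European Control Conference}, 2019.

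\bibitem{MestresCortes} P.~Mestres and J.~Cort\'es. Converse theorems for certificates of safety and stability. arXiv:2406.14823.

\bibitem{MSconverse} M.~Maghenem and R.~G. Sanfelice. On the converse safety problem for differential inclusions: solutions, regularity, and time-varying barrier functions. arXiv:2201.13107.

\bibitem{MG} M.~Maghenem and M.~Ghanbarpour. A converse robust-safety theorem for differential inclusions. arXiv:2208.11364.

\bibitem{deSa} M.~de~Sa and A.~D. Ames. Topological obstructions to the existence of control barrier functions. arXiv:2603.18422.

\bibitem{MS} M.~Maghenem and R.~G. Sanfelice. Sufficient conditions for forward invariance and contractivity in hybrid inclusions using barrier functions. \emph{Automatica} 124, 2021.

\bibitem{KS} N.~N. Krasovskii and A.~I. Subbotin. \emph{Game-Theoretical Control Problems}. Springer, 1988.

\bibitem{CLSW} F.~H. Clarke, Yu.~S. Ledyaev, R.~J. Stern, and P.~R. Wolenski. \emph{Nonsmooth Analysis and Control Theory}. Springer, 1998.

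\bibitem{Rifford} L.~Rifford. Existence of Lipschitz and semiconcave control-Lyapunov functions. \emph{SIAM J. Control Optim.} 39, 2000.

\bibitem{AnconaBressan} F.~Ancona and A.~Bressan. Nearly time optimal stabilizing patchy feedbacks. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 24, 2007.

\bibitem{GPT} R.~Goebel, C.~Prieur, and A.~R. Teel. Smooth patchy control Lyapunov functions. \emph{Automatica} 45, 2009.

\bibitem{THS} G.~C. Thomas, B.~He, and L.~Sentis. Safety control synthesis with input limits: a hybrid approach. arXiv:1802.10188.

\bibitem{Ishii} H.~Ishii. Perron's method for Hamilton--Jacobi equations. \emph{Duke Math. J.} 55, 1987.

\bibitem{BS} E.~Bayraktar and M.~S\^irbu. Stochastic Perron's method and verification without smoothness using viscosity comparison: obstacle problems and Dynkin games. arXiv:1112.4904.

\bibitem{Sirbu} M.~S\^irbu. Asymptotic Perron's method and simple Markov strategies in stochastic games and control. arXiv:1402.7030.

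\bibitem{CLSS} F.~H. Clarke, Yu.~S. Ledyaev, E.~D. Sontag, and A.~I. Subbotin. Asymptotic controllability implies feedback stabilization. \emph{IEEE Trans. Automat. Control} 42, 1997.

\bibitem{Sontag} E.~D. Sontag. Clocks and insensitivity to small measurement errors. \emph{ESAIM Control Optim. Calc. Var.} 4, 1999.

\bibitem{BSS} I.~B\'ar\'any, S.~B. Shlosman, and A.~Sz\H{u}cs. On a topological generalization of a theorem of Tverberg. \emph{J. London Math. Soc.} (2) 23, 1981.

\bibitem{CK} J.~E. Cardona and L.~Kapitanski. Semiflow selection and Markov selection theorems. arXiv:1707.04778.

\bibitem{Haussmann} U.~G. Haussmann. Existence of optimal Markovian controls for degenerate diffusions. In \emph{Stochastic Differential Systems}, Springer, 1986.

\bibitem{Hirsch} M.~W. Hirsch. \emph{Differential Topology}. Springer, 1976.

\bibitem{GST} R.~Goebel, R.~G. Sanfelice, and A.~R. Teel. \emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}. Princeton University Press, 2012.

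\bibitem{AubinCellina} J.-P. Aubin and A.~Cellina. \emph{Differential Inclusions}. Springer, 1984.

\bibitem{BZ} P.~V.~M. Blagojevi\'c and G.~M. Ziegler. Beyond the Borsuk--Ulam theorem: the topological Tverberg story. arXiv:1605.07321.

\bibitem{Hu} S.-T. Hu. \emph{Theory of Retracts}. Wayne State University Press, 1965.

\bibitem{FM} H.~Federer and A.~P. Morse. Some properties of measurable functions. \emph{Bull. Amer. Math. Soc.} 49, 1943.

\end{thebibliography}
\end{document}
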